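# Limits of stability in vector problems of 0-1 programming with essential constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear 0-1 problems with $k$ objectives, whose objective and constraint coefficients lie in $[-1,1]$ and whose parameters are all perturbed in the maximum norm. We ask how stable a Pareto optimum can be if it owes its optimality to the constraints, that is, if an infeasible vector dominates it.

For such optima with $s\ge1$ ones, the largest possible stability radius equals $1/(2s+1)$ when $k=1$. Up to absolute constant factors, it is $k^{1/4}s^{-1/2}$ when $2\le k\le s^{2/3}$, and $\min\{1,(\ln(ek/s^{2/3})/s)^{1/3}\}$ for larger $k$. The same orders bound the stability radius of the problem from above, provided that the constraints change the Pareto set and every Pareto optimum has at least $s$ ones. No such decay holds for absolute value or quadratic objectives.

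As an application, the radius of a given Pareto optimum of a linear problem is approximated with any fixed additive error in quasi-polynomial time. For a small enough error, this running time is essentially optimal under the Exponential Time Hypothesis.

*Keywords:* 0-1 programming, vector optimization, stability radius, discrepancy.

## 0 Introduction

The data of a discrete optimization model are seldom exact, and the stability radius measures how much error a solution tolerates. Results for one objective are surveyed by Sotskov, Leontiev and Gordeev [19]. Chakravarti and Wagelmans [4] calculate the radius in polynomial time for classes of polynomially solvable problems.

For vector 0-1 problems in which both objectives and constraints are perturbed, Emelichev and Krichko [6] found a formula for the radius of a Pareto optimum. Emelichev, Krichko and Podkopaev [7] estimated the radius of the problem. Emelichev and Podkopaev [9] unified these results and treated two types of nonlinear objectives. Their formulae involve an enumeration of all 0-1 vectors. The only a priori upper bound in [9] is the largest absolute value of an objective coefficient.

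Later work with a fixed feasible set includes estimates in Hölder norms [8], calculation by inverse optimization [18], and lower bounds for random costs [11]. Random constraints were studied by Beier and Vöcking [2]. The related problem of changing constraints to obtain a desired optimum was studied by Engelhardt et al. [10].

In this work we ask how large the radii can be when the constraints actually matter. A vector with many ones stays feasible under small perturbations only if every constraint has a large slack. With one objective, a large slack at the optimum makes the constraints redundant. With several objectives this reasoning fails, because all vectors dominating a given one may be far from it. We determine, up to absolute constant factors, how much stability of a Pareto optimum this effect permits. To our knowledge, the question has not been considered before.

The main tool is Spencer's discrepancy theorem [20], combined with the rounding method of Lovász, Spencer and Vesztergombi [15] in the manner of Reis and Rothvoss [17].

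Sub-sections 0.1 and 0.2 contain the definitions, and Section 1 the supplementary statements. The bounds for linear objectives are obtained in Section 2. Section 3 shows that they do not extend to the nonlinear objectives of [9]. Algorithmic consequences are derived in Section 4.

### 0.1 The problem and its perturbations

Let $\mathbf E=\{0,1\}$ and $N_d=\{1,\dots,d\}$. Consider the problem

$$Cx\to\max,\qquad Ax\le b,\quad x\in\mathbf E^n, \tag{1}$$

where $C\in\mathbf R^{k\times n}$, $A\in\mathbf R^{m\times n}$, $b\in\mathbf R^m$, $k,m\ge1$ and $n\ge2$. Its feasible set $X$ is assumed nonempty. A vector $x'$ *dominates* $x$ if $Cx'\ge Cx$ and $Cx'\ne Cx$. The *Pareto set* $P$ consists of the feasible vectors dominated by no feasible vector. By $P_0$ we denote the Pareto set of the problem with the constraints $Ax\le b$ deleted.

We write $\|\cdot\|$ for the largest absolute value of an entry of a vector or matrix, and $|y|$ for the $l_1$ norm of a vector. The $i$-th row of a matrix $G$ is $G_i$, and $\mathbf 1$ is the vector of ones.

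A *perturbation* replaces $(A,b,C)$ by $(A+A',b+b',C+C')$. Its *size* is $\max\{\|A'\|,\|b'\|,\|C'\|\}$.

### 0.2 Stability radii and conditional optima

We use the three radii of [9]. Each is the infimum of the sizes of perturbations having a certain effect.

- For the *stability radius* $\rho(x)$ of $x\in P$, the effect is that $x$ ceases to be Pareto optimal.
- For the *stability radius* $\rho_1$ of the problem, it is that a new Pareto optimum appears or the feasible set becomes empty.
- For the *quasi-stability radius* $\rho_2$, it is that some Pareto optimum is lost. Thus $\rho_2=\min_{x\in P}\rho(x)$.

Put

$$\alpha(x)=\min_{i\in N_m}\frac{b_i-A_ix}{|x|+1},\qquad \beta(x,x')=\max_{i\in N_k}\frac{C_i(x-x')}{|x-x'|}.$$

By [6] and [9, Theorem 1], every $x\in P$ satisfies

$$\rho(x)=\min\Big\{\alpha(x),\ \min_{x'\in\mathbf E^n\setminus\{x\}}\max\{\beta(x,x'),-\alpha(x')\}\Big\}. \tag{2}$$

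We have merged two terms of the original formula, using $-\alpha(x')\le0\le\beta(x,x')$ for feasible $x'$. Observe also that if the right-hand side of (2) is positive for some $x\in\mathbf E^n$, then $x\in P$.

Call problem (1) *normalized* if $\|A\|\le1$ and $\|C\|\le1$. This only fixes the scale, since multiplying $(A,b,C)$ by a positive number multiplies all three radii by that number. In a normalized problem, a vector $x'$ with $|x'-x|=1$ contributes at most $1$ to the inner minimum in (2). Hence $\rho(x)\le1$.

**Definition 1** *The constraints are* essential *if $P\ne P_0$. A Pareto optimum is* conditional *if it belongs to $P\setminus P_0$.*

**Definition 2** *For integers $k,s\ge1$, let $R(k,s)$ be the supremum of $\rho(x)$ over all normalized $k$-objective problems, with any $n$ and $m$, and all their conditional Pareto optima $x$ with $|x|=s$.*

For $k\ge2$ the order of $R(k,s)$ will be given by

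$$\Phi(k,s)=\begin{cases}k^{1/4}s^{-1/2},& k\le s^{2/3},\\[4pt] \min\Big\{1,\Big(\dfrac{\ln(ek/s^{2/3})}{s}\Big)^{1/3}\Big\},& k> s^{2/3}.\end{cases}$$

Note that $s^{-1/2}\le\Phi(k,s)\le1$.

## 1 Supplementary statements

We first show that a long move in the cube can be imitated by a short one. Then we build problems in which the imitation cannot be much better.

### 1.1 Replacing a long move by a short one

For an integer $p\ge1$ and a real $t>0$, put

$$\eta(p,t)=\begin{cases}\sqrt p/t,& p\le t,\\ \sqrt{\ln(ep/t)/t},& p\ge t.\end{cases}$$

As $t$ grows, $t\,\eta(p,t)$ does not decrease and $\sqrt t\,\eta(p,t)$ does not increase. Also, $t\,\eta(p,t)\le\sqrt p$ and $\eta(p+1,t)\le\sqrt2\,\eta(p,t)$.

We use Spencer's theorem in the following form. There is an absolute constant $K_0\ge1$ such that every $G\in\mathbf R^{p\times q}$ with $\|G\|\le1$ admits $\sigma\in\{-1,1\}^q$ with

$$\|G\sigma\|\le K_0\,q\,\eta(p,q). \tag{3}$$

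See [20] and [17, Theorem 3] for $q\le p$. The case $q>p$ reduces to $q=p$ by [15]. Throughout the paper $K=8K_0$.

The first lemma is a variant of the approximate Carathéodory bound of [17] in which no column is used twice.

**Lemma 1** *Let $G\in\mathbf R^{p\times n}$, $\|G\|\le1$, $x\in\mathbf E^n$, $y\in[0,1]^n$ and $1\le t\le|y-x|$. Then there is $x'\in\mathbf E^n$ such that $1\le|x'-x|\le t$ and*

$$\Big\|\frac{G(x'-x)}{|x'-x|}-\frac{G(y-x)}{|y-x|}\Big\|\le K\eta(p,t).$$

The proof is given in Appendix 1.

Let $\Lambda_p$ be the set of nonnegative row vectors of length $p$ with sum $1$.

**Lemma 2** *Let $G\in\mathbf R^{p\times n}$, $\|G\|\le1$, $x\in\mathbf E^n$, $\varepsilon\ge0$, and let $t\ge1$ be an integer. Suppose that*

$$\max_i G_i(x-x')\ge\varepsilon|x-x'|\quad\text{for all }x'\in\mathbf E^n\text{ with }|x'-x|\le t. \tag{4}$$

*Then there is $\lambda\in\Lambda_p$ such that $(2x_j-1)(\lambda G)_j\ge\varepsilon-K\eta(p,t)$ for all but at most $t-1$ indices $j$.*

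**Proof.** We may assume $n\ge t$. The set $Y=\{y\in[0,1]^n:|y-x|=t\}$ is a nonempty polytope, because $|y-x|$ is affine in $y$ on the cube. By Lemma 1,

$$\max_iG_i(x-y)\ge t(\varepsilon-K\eta(p,t))\quad\text{for all }y\in Y.$$

The minimax theorem gives $\lambda\in\Lambda_p$ such that $\lambda G(x-y)$ obeys the same lower bound on $Y$. Take for $y$ the vector obtained from $x$ by flipping any $t$ coordinates. We see that the average of any $t$ of the numbers $(2x_j-1)(\lambda G)_j$ is at least $\varepsilon-K\eta(p,t)$. $\square$

**Lemma 3** *Let $k\ge2$, $0<r\le1$, $t\ge rs/4$ and $r\le K\eta(k,t)$. Then $r\le4K\Phi(k,s)$.*

**Proof.** We have $r\le K\sqrt k/t\le4K\sqrt k/(rs)$, which settles the case $k\le s^{2/3}$. Let $k>s^{2/3}$. If $t\le s^{2/3}$, then $r\le4s^{-1/3}\le4\Phi(k,s)$. Otherwise the monotonicity of $\sqrt t\,\eta(k,t)$ gives

$$r^3s/4\le r^2t\le K^2\ln(ek/s^{2/3}).$$

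Together with $r\le1$, this proves the assertion. $\square$

### 1.2 Problems without short improving moves

Let $0<\omega\le1$. Call a matrix $W\in\mathbf R^{p\times h}$ *$\omega$-separating* if $\|W\|\le1$, $W\mathbf 1=0$, and

$$\max_iW_iu\ge\omega|u|\quad\text{for all }u\in\mathbf E^h\text{ with }1\le|u|\le h/2.$$

We regard the matrix with $p=0$ and $h=1$ as $1$-separating.

**Lemma 4** *For any integers $1\le\ell\le h$ there is a $\frac16\sqrt{\ell/h}$-separating matrix with $11^\ell h$ rows and $h$ columns.*

The proof is given in Appendix 1.

In the next construction, a move in the $h$ columns of $W$ must be compensated by many variables with small coefficients. This lengthens the improving moves enough for a constraint to cut them off with a large margin.

**Lemma 5** *Let $W\in\mathbf R^{p\times h}$ be $\omega$-separating, $k\ge p+2$ and $h\le\omega s$. Then some normalized $k$-objective problem with one constraint and at most $3s$ variables has a conditional Pareto optimum $x$ with*

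$$|x|=s,\qquad\rho(x)\ge\tfrac1{32}\sqrt{\omega h/s}.$$

**Proof.** Put $M=\lceil\sqrt{\omega hs}\,\rceil$. Then $h\le M\le s$ and $M\le2\sqrt{\omega hs}$. The variables are $u\in\mathbf E^h$, $v\in\mathbf E^M$ and $w\in\mathbf E^s$. Write $\bar v=h|v|/M$. The objectives are

$$|w|-W_iu\quad(i\in N_p),\qquad |w|-|u|+\bar v,\qquad |w|+|u|-\bar v/2,$$

with repetitions if $k>p+2$. The constraint is $|v|\le M/8$.

Let $x=(0,0,\mathbf 1)$. It is dominated by $(\mathbf 1,\mathbf 1,\mathbf 1)$, and $\alpha(x)\ge M/(32s)$. Consider $x'=(u,v,w)\ne x$. If $|v|>M/4$, then

$$-\alpha(x')\ge\frac{M/8}{3s+1}\ge\frac M{32s}.$$

Now let $|v|\le M/4$, so that $\bar v\le h/4$. There are three cases.

- If $|u|>2\bar v$, then $|u|-\bar v\ge(|u|+\bar v)/3$.
- If $|u|\le\bar v/4$, then $\bar v/2-|u|\ge(|u|+\bar v)/5$.
- Otherwise $1\le|u|\le h/2$, and $W_iu\ge\omega|u|\ge\omega(|u|+\bar v)/5$ for some $i$.

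In each case, passing from $x$ to $x'$ decreases some objective by at least

$$s-|w|+\frac\omega5(|u|+\bar v)\ge\frac{\omega h}{5M}\,|x'-x|.$$

Thus the right-hand side of (2) is at least

$$\min\Big\{\frac M{32s},\frac{\omega h}{5M}\Big\}\ge\frac1{32}\sqrt{\frac{\omega h}s}.$$

In particular, $x\in P$. $\square$

## 2 Largest radii for linear objective functions

We begin with one objective, where the exact answer is elementary.

**Theorem 1** *For every $s\ge1$ we have $R(1,s)=1/(2s+1)$.*

**Proof.** A conditional optimum $x$ does not maximize the objective on $\mathbf E^n$. Hence flipping one coordinate gives a better vector $x'$, which must be infeasible. By (2), $\rho(x)\le\alpha(x)$ and $\rho(x)\le-\alpha(x')$. For the index $i$ attaining $\alpha(x')$ we obtain

$$\rho(x)(s+1)+\rho(x)(|x'|+1)\le A_i(x'-x)\le1.$$

Since $|x'|\ge s-1$, the upper bound follows.

For the lower bound consider

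$$-x_1+\sum_{j=2}^{s}x_j-x_{s+1}\to\max,\qquad -x_1+x_{s+1}\le-\frac s{2s+1},$$

and $x=(1,\dots,1,0)\notin P_0$. Here $\alpha(x)=1/(2s+1)$. Every other $x'$ with $x'_1=1$ has $\beta(x,x')=1$, and every $x'$ with $x'_1=0$ has $-\alpha(x')\ge1/(2s+1)$. It remains to apply (2). $\square$

The next theorem is the main result.

**Theorem 2** *There is an absolute constant $c>0$ such that for all $k\ge2$ and $s\ge1$*

$$c\,\Phi(k,s)\le R(k,s)\le4K\,\Phi(k,s).$$

*The lower bound holds already for problems with one constraint and at most $3s$ variables.*

**Proof.** First we prove the upper bound. Let $x\in P$ be dominated by $y\in\mathbf E^n$, and let $|x|=s$ and $r=\rho(x)>0$. Put $t=r(s+1)$. If $t<1$, then $r<1/s\le\Phi(k,s)$, so assume $t\ge1$.

Since $\alpha(x)\ge r$, every 0-1 vector within distance $t$ of $x$ is feasible. Therefore $|y-x|>t$. Lemma 1 with $G=C$ gives a feasible $x'\ne x$ such that

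$$\beta(x,x')\le\beta(x,y)+K\eta(k,t)\le K\eta(k,t).$$

By (2), $r\le K\eta(k,t)$, and Lemma 3 applies.

We turn to the lower bound. Lemma 5 with $p=0$ and $h=\omega=1$ gives

$$R(k,s)\ge s^{-1/2}/32. \tag{5}$$

Lemmas 4 and 5 together give

$$R(k,s)\ge(h\ell)^{1/4}s^{-1/2}/80 \tag{6}$$

whenever

$$1\le\ell\le h,\qquad 13\cdot11^{\ell-1}h\le k,\qquad 36h^3\le\ell s^2. \tag{7}$$

*Case 1:* $k\le s^{2/3}$. If $k<13$, use (5). Otherwise $\ell=1$ and $h=\lfloor k/13\rfloor\ge k/26$ satisfy (7), and (6) is the required bound.

*Case 2:* $k>s^{2/3}$. Put

$$L=\min\{s,\ln(ek/s^{2/3})\},\qquad h=\lfloor L^{1/3}s^{2/3}/40\rfloor.$$

Then $1\le L\le s$ and $\Phi(k,s)=(L/s)^{1/3}$. If $h=0$, then $s<253$ and (5) suffices. Otherwise put $\ell=\min\{h,\lceil L/3\rceil\}$. We have

$$h\ge L^{1/3}s^{2/3}/80\ge L/80,\qquad \ell\ge L/80.$$

Hence $36h^3\le36Ls^2/40^3\le\ell s^2$. Since $11^LL\le e^{3L}$, we also have

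$$13\cdot11^{\ell-1}h\le\tfrac{13}{40}e^Ls^{2/3}\le\tfrac{13e}{40}k\le k.$$

Thus (7) holds, and (6) gives $R(k,s)\ge80^{-3/2}(L/s)^{1/3}$. $\square$

In particular, a Pareto optimum of a normalized problem with radius at least $\varepsilon$ either has $O(\sqrt k/\varepsilon^2)$ ones or stays Pareto optimal when all constraints are deleted.

**Corollary 1** *If a normalized problem with $k\ge2$ has a conditional Pareto optimum with $s\ge1$ ones, then $\rho_2\le4K\Phi(k,s)$.*

The radius $\rho_1$ requires a separate argument. Its definition allows Pareto optima to be lost, and essential constraints may cut off members of $P_0$ without creating any conditional optimum.

**Theorem 3** *Suppose that a normalized problem has essential constraints and that all its Pareto optima have at least $s\ge1$ ones. Then $\rho_1\le4K\Phi(k,s)$ if $k\ge2$, and $\rho_1\le2/s$ if $k=1$.*

**Proof.** Let $0<r<\rho_1$. Decreasing all entries of $A$ by $r$ and increasing all entries of $b$ by $r$ produces the feasible set $X_r=\{x:\alpha(x)\ge-r\}$. Let $U$ be the set of vectors which are nondominated in $\mathbf E^n$ for at least one matrix $C+C'$ with $\|C'\|\le r$. Then $P_0\subseteq U$, and the definition of $\rho_1$ gives

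$$X_r\cap U\subseteq P. \tag{8}$$

For $\lambda\in\Lambda_k$ consider the nonempty subcube

$$Q(\lambda)=\{u\in\mathbf E^n:(2u_j-1)(\lambda C)_j>-r\text{ for all }j\}.$$

Each $u\in Q(\lambda)$ is the unique maximizer of $\lambda(C+C')x$ on $\mathbf E^n$ for $c'_{ij}=r(2u_j-1)$. Hence $Q(\lambda)\subseteq U$.

If $r>1$, then $U=\mathbf E^n$, and $X_r$ contains every neighbour of a feasible vector. By (8), $P=\mathbf E^n$ and so $P=P_0$, a contradiction. Thus $r\le1$.

Put $t=\lfloor rs/2\rfloor$. If $t=0$, then $r<2/s$, which is within both claimed bounds. Let $t\ge1$. A vector $x'$ within distance $t$ of $P$ has $|x'|\ge s/2$, and so $A_ix'-b_i\le t\le r|x'|$ for all $i$. Therefore $x'\in X_r$, and (8) yields:

$$\text{every vector of }U\text{ within distance }t\text{ of }P\text{ belongs to }P. \tag{9}$$

We claim that $Q(\lambda)\subseteq P$ for every $\lambda$. Some maximizer $x$ of $\lambda Cx$ over $X_r$ is nondominated in $X_r$, and it lies in $P$ because $r<\rho_1$. All neighbours of $x$ lie in $X_r$, so $(2x_j-1)(\lambda C)_j\ge0$ for all $j$. Thus $Q(\lambda)$ meets $P$. A subcube is connected by single flips, and the claim follows from (9).

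Suppose now that $k=1$ or $K\eta(k,t)<r$, and take any $y\in P_0$. In the first case $y\in Q(1)$. In the second case apply Lemma 2 to $y$, with $G=C$ and $\varepsilon=0$. It gives $\lambda$ such that $y$ violates fewer than $t$ of the inequalities defining $Q(\lambda)$. Flipping these coordinates moves $y$ into $Q(\lambda)$.

In both cases (9) gives $y\in P$. Hence $P_0\subseteq X$. Every vector outside $P_0$ is dominated by a member of $P_0$, so $P=P_0$, a contradiction.

Consequently $k\ge2$ and $r\le K\eta(k,t)$. Since $t\ge rs/4$, Lemma 3 completes the proof. $\square$

For fixed $k\ge2$, Theorem 3 gives $\rho_1=O(s^{-1/2})$. The exponent $1/2$ cannot be raised by an amount independent of $k$.

**Theorem 4** *For every integer $q\ge1$ there is $c_q>0$ with the following property. For all $k\ge3q+1$ and $s\ge1$, some $k$-objective problem with one constraint satisfies the hypotheses of Theorem 3 and has*

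$$\rho_1\ge c_q\,s^{-\frac12-\frac1{4q+2}}.$$

The proof is given in Appendix 2. It uses a problem in which one member of $P_0$ is far from all others. Disconnected Pareto sets are well known, see Gorski, Klamroth and Ruzika [12]. Here the separation must also survive perturbations of the stated size.

## 3 Nonlinear objectives

The paper [9] also considers objectives $|C_ix|$ and $x^TD_ix$, with the entries of $C_i$ or $D_i$ perturbed. In both classes a conditional optimum can have a radius bounded away from zero, however many ones it has.

**Example 1** Let $n=2s+1$, and let the row vector $a$ consist of $s$ entries $1$ followed by $s+1$ entries $-1$. Impose the single constraint $ax\ge s/2$, and maximize either $|ax|$ or $(ax)^2=x^T(a^Ta)x$. Let $x^0$ be the indicator of the first $s$ coordinates. The infeasible vector $\mathbf 1-x^0$ is better than $x^0$ for both objectives. We show that $x^0$ is optimal and has radius at least $1/14$.

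Take a perturbation of size $r\le1/14$. Then $x^0$ stays feasible. Any other feasible $x$, at distance $d$ from $x^0$, satisfies

$$s-d=ax\ge s/2-r(2s+2)\ge3s/14.$$

For the first objective, $(a+a')x\ge3s/14-r(2s+1)\ge0$ and $(a+a')(x^0-x)\ge(1-r)d>0$. So $x^0$ stays optimal.

For the second objective, $(ax^0)^2-(ax)^2=d(2s-d)\ge ds$. The perturbation changes this difference by at most $rd(|x^0|+|x|)\le3rds<ds$. Again $x^0$ stays optimal.

## 4 Algorithmic consequences. Discussion

Emelichev and Podkopaev [9] ask for polynomial algorithms that calculate or estimate stability radii of vector problems. For estimation with an additive error, Lemma 1 confines the enumeration in (2) to a small ball. The enumeration of short averages used in this section goes back to Lipton, Markakis and Mehta [14].

In statements about algorithms, the data are rational and $I$ denotes the input length. Let $\psi_t(x)$ be the right-hand side of (2) with the inner minimum restricted to $|x'-x|\le2t$.

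**Theorem 5** *For a normalized problem, $x\in P$ and $t\ge1$,*

$$\rho(x)\le\psi_t(x)\le\rho(x)+4K\eta(k+m+1,t).$$

*Hence $\rho(x)$ can be found with additive error $\varepsilon\in(0,1]$ in time $n^{O(\varepsilon^{-2}\log(k+m))}I^{O(1)}$.*

**Proof.** The left inequality is evident. Put $\delta=K\eta(k+m+1,t)$. Since $\psi_t(x)\le1$, we may assume $\delta\le1/4$. Let $y$ attain the inner minimum in (2), with value $r\in[0,1]$. We may assume $|y-x|>2t$.

Apply Lemma 1 to the matrix $G$ formed by $C$, $A$ and a row of ones. We obtain $x'$ with $\beta(x,x')\le r+\delta$. Put

$$d=|x'-x|,\qquad\theta=d/|y-x|<1/2,\qquad u=x+\theta(y-x).$$

Then $\|G(x'-u)\|\le\delta d$. Moreover $|u|\ge\theta(|x|+|y|)\ge d$, whence $|x'|\ge d/2$.

The inequality $A_iz-b_i\le r(|z|+1)$ is linear in $z$ on the cube. It holds at $x$ and at $y$, and therefore at $u$. It follows that

$$A_ix'-b_i\le r(|x'|+1)+2\delta d\le(r+4\delta)(|x'|+1).$$

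Thus $-\alpha(x')\le r+4\delta$, which proves the right inequality. The time bound follows from $\eta(p,t)\le\sqrt{\ln(ep)/t}$ for $t\ge1$. $\square$

A large radius also makes the problem itself easier to solve, in the spirit of Bilu and Linial [3].

**Theorem 6** *Given a normalized problem and $\varepsilon\in(0,1]$, put*

$$\tau=\min\{\varepsilon^{-2}\log(k+m),\ \varepsilon^{-3}\log(2k)\}.$$

*A list containing every $x\in P$ with $\rho(x)\ge\varepsilon$ can be built in time $n^{O(\tau)}I^{O(1)}$. If $\rho_2\ge\varepsilon$, then $P$ can be found within the same bound, which is polynomial for fixed $k$ and $\varepsilon$ and any number of constraints.*

**Proof.** Let $G$ have $p$ rows and $\|G\|\le1$. Put $t_p=\lceil4K^2\varepsilon^{-2}\ln(ep)\rceil$. We first list all $x$ satisfying (4) with $t=t_p$.

For such $x$, Lemma 2 gives $\lambda$ with $(2x_j-1)(\lambda G)_j\ge\varepsilon/2$ outside fewer than $t_p$ coordinates. Draw $l=\lceil8\varepsilon^{-2}\ln(4n)\rceil$ rows of $G$ independently according to $\lambda$. By Hoeffding's inequality, with positive probability their average differs from $\lambda G$ by less than $\varepsilon/2$ in every coordinate.

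So $x$ is within distance $t_p$ of the indicator of the positive coordinates of some average of $l$ rows. This gives at most $p^l(n+1)^{t_p}=n^{O(\varepsilon^{-2}\log(2p))}$ explicit candidates.

Now let $\rho(x)\ge\varepsilon$ and $x'\ne x$. By (2), either $\beta(x,x')\ge\varepsilon$, or for some $i$

$$A_i(x'-x)\ge\varepsilon(|x'|+1)+\varepsilon(|x|+1)\ge\varepsilon|x'-x|.$$

Thus (4) holds for the matrix formed by $C$ and $-A$. This gives the first term of $\tau$.

If $|x|\ge t_k/\varepsilon$, then all vectors within distance $t_k$ of $x$ are feasible, and (4) holds for $G=C$ and $t=t_k$. The vectors with fewer ones are enumerated directly. This gives the second term.

Finally, if $\rho_2\ge\varepsilon$, the list contains $P$. Deleting its infeasible members and then its dominated members leaves exactly $P$. $\square$

When the number of constraints is unbounded, the logarithmic exponent in Theorem 5 is essentially necessary.

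**Theorem 7** *Assume the Exponential Time Hypothesis. There is an absolute constant $\varepsilon>0$ with the following property. For no $\sigma\in(0,1)$ can the stability radius of a given optimum of a normalized single objective problem be approximated with additive error $\varepsilon$ in time $I^{O((\log I)^{1-\sigma})}$.*

The proof is given in Appendix 2.

Theorems 1 and 2 settle the question for a single Pareto optimum. For the radii of the whole problem the answer is partial. Theorems 3 and 4 leave open the exact exponent for $\rho_1$ at each fixed $k\ge2$, and we do not know whether Corollary 1 is sharp.

## Appendix 1. Proofs of two supplementary statements

**Proof of Lemma 1.** The rounding follows [15, 17]. Complementing variables and changing the signs of the corresponding columns, we may assume $x=0$. Scaling $y$, we may assume $|y|=t$. Let $\hat G$ be $G$ with a row of ones appended. We claim that some $z\in\mathbf E^n$ satisfies

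$$|z|\le t,\qquad\|\hat G(z-y)\|\le\Delta:=4K_0\,t\,\eta(p,t).$$

Since $\mathbf E^n$ is finite, it is enough to prove this for vectors $y$ with dyadic coordinates and $|y|\le t$, and then to pass to a limit.

Suppose that all coordinates of $y$ are multiples of $2^{-h}$, where $h\ge1$. At most $2^ht$ of them are odd multiples. Apply (3) to the corresponding columns of $\hat G$. Replacing $\sigma$ by $-\sigma$ if needed, assume $\sum_j\sigma_j\le0$, and add $2^{-h}\sigma$ to these coordinates.

The new vector lies in $[0,1]^n$, its coordinates are multiples of $2^{-(h-1)}$, and its $l_1$ norm has not grown. Its image under $\hat G$ has moved by at most

$$K_0\,t\,\eta(p+1,2^ht)\le\sqrt2\,2^{-h/2}K_0\,t\,\eta(p,t).$$

Summing over $h\ge1$ proves the claim.

Return to $|y|=t$. The appended row gives $t-|z|\le\Delta$. If $z\ne0$, take $x'=z$. Then

$$\Big\|\frac{Gz}{|z|}-\frac{Gy}t\Big\|\le\frac{t-|z|}t+\frac{\|G(z-y)\|}t\le\frac{2\Delta}t=K\eta(p,t).$$

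If $z=0$, then $t\le\Delta$, and any unit vector $x'$ has error at most $2\le2\Delta/t$. $\square$

**Proof of Lemma 4.** Random sign matrices are the usual source of discrepancy lower bounds, see [17]. The splitting into blocks below is borrowed from [16].

Let $V$ be a matrix of independent uniform signs with $11^\ell h$ rows and $h$ columns. Obtain $W$ by subtracting from each row its mean and dividing by $2$. Then $\|W\|\le1$ and $W\mathbf 1=0$.

Fix $u\in\mathbf E^h$ with $1\le|u|\le h/2$, and put $z=u-(|u|/h)\mathbf 1$. Then $Wu=Vz/2$ and $|z|=2|u|(1-|u|/h)\ge|u|$.

Split $N_h$ into $\ell$ nonempty blocks of size at most $2h/\ell$. For a row $i$ and a block $J$, the sum $S=\sum_{j\in J}v_{ij}z_j$ is symmetric and satisfies $\mathbb ES^4\le3(\mathbb ES^2)^2$. By the Paley–Zygmund inequality, with probability at least $3/32>1/11$,

$$S\ge\frac12\Big(\sum_{j\in J}z_j^2\Big)^{1/2}\ge\frac12\sqrt{\frac\ell{2h}}\sum_{j\in J}|z_j|.$$

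The blocks are independent. Hence, with probability at least $11^{-\ell}$,

$$W_iu\ge\frac1{4\sqrt2}\sqrt{\ell/h}\,|u|\ge\frac16\sqrt{\ell/h}\,|u|.$$

All rows fail with probability at most $e^{-h}$. There are at most $2^h$ vectors $u$, and $2^he^{-h}<1$. $\square$

## Appendix 2. Proofs of two lower bounds

**Proof of Theorem 4.** Put $B=12\lceil s^{1/(2q+1)}\rceil$, $M=B^q$ and $T=M/3\ge4$.

*The problem.* A *counter of capacity $h$* is the sum of $h$ Boolean variables of its own. For $g\in N_3$ and $i\in N_q$, introduce counters $u_{gi}$ of capacity $B^i+T$, and counters $v_{gi}$, $d_g$, $d'_g$ of capacity $T$. Their variables form the *core* $\xi\in\mathbf E^{n_0}$, where $n_0\le10qM$. Define the linear forms

$$\varphi_g=\sum_{i\in N_q}v_{gi}+2d_g+3d'_g,\qquad\nu=\varphi_1+\varphi_2+\varphi_3,$$

$$\gamma_{g0}=\nu-\varphi_g,\qquad\gamma_{gi}=u_{gi}+v_{gi},\qquad F_{gi}=\gamma_{gi}-B\gamma_{g,i-1},$$

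$$H=(\gamma_{1q}+\gamma_{2q}+\gamma_{3q})/(6M).$$

Every core has $0\le\gamma_{gq}\le M+2T<2M$, and so $0\le H<1$.

Add variables $w\in\mathbf E^s$. The objectives are

$$|w|+\frac{H+F}{6B},$$

where $F$ runs over the $3q$ forms $F_{gi}$ and the form $-\sum_{g,i}F_{gi}$, with repetitions if $k>3q+1$. The constraint is $|\xi|\ge T/2$. This problem is normalized.

*The set $P_0$.* Call two cores *equivalent* if all forms $F_{gi}$ agree on them. The difference of two equivalent cores satisfies

$$\gamma_{gi}=B^i(\nu-\varphi_g),\qquad H=\nu/3. \tag{10}$$

The $3q+1$ forms $F$ take integer values and sum to zero, while $H$ varies by less than $1$. Therefore $(\xi',w)$ dominates $(\xi,w)$ if and only if the cores are equivalent and $\nu(\xi')>\nu(\xi)$. Call a core *maximal* if it maximizes $\nu$ in its equivalence class. Then $P_0$ consists of the vectors $(\xi,\mathbf 1)$ with $\xi$ maximal.

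*The zero core is maximal.* Suppose that an equivalent core has $\nu\ge1$. From (10) and $\gamma_{gq}<2M$ we get $\nu-\varphi_g\le1$ for each $g$. Summing gives $2\nu\le3$. Thus $\nu=1$, and $\varphi_g=1$ for some $g$. For this $g$, (10) gives $\gamma_{gi}=0$ and hence $v_{gi}=0$ for all $i$. So $2d_g+3d'_g=1$, which is impossible.

*No core with $1\le|\xi|\le T-2$ is maximal.* Choose a positive counter, with first index $g$. Replace one unit of it according to the appropriate rule:

$$u_{gi}\to v_{gi},\qquad v_{gi}\to u_{gi}+d_g,\qquad d_g\to d'_g,\qquad d'_g\to2d_g.$$

This raises $\varphi_g$ by $1$ and preserves $\gamma_{g0},\dots,\gamma_{gq}$. Then add $B^j$ to $u_{g'j}$ for both $g'\ne g$ and all $j\in N_q$. No capacity is exceeded. The new core is equivalent to the old one and has larger $\nu$.

*The radius.* Put $P'=P_0\setminus\{(0,\mathbf 1)\}$. All its members have $|\xi|\ge T-1$.

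Take any $(\xi,w)\notin P'$ with $\xi\ne0$. Let $\xi^*=\xi$ if $\xi$ is maximal, and otherwise let $\xi^*$ be a maximal core equivalent to $\xi$. In the latter case $\nu(\xi^*)>\nu(\xi)\ge0$, so in both cases $(\xi^*,\mathbf 1)\in P'$. By (10), passing from $(\xi,w)$ to $(\xi^*,\mathbf 1)$ increases every objective by

$$s-|w|+\frac{\nu(\xi^*)-\nu(\xi)}{18B}\ge\frac{|(\xi^*,\mathbf 1)-(\xi,w)|}{18Bn_0}.$$

Consider a perturbation of size less than

$$r_0=\min\Big\{\frac1{18Bn_0},\ \frac{T/2-1}{n_0+s+1}\Big\}.$$

All these dominations persist, the members of $P'$ stay feasible, and the vectors with zero core stay infeasible. Hence the perturbed Pareto set is a nonempty subset of $P'$.

The zero perturbation gives $P\subseteq P'$, and $P'\subseteq P_0\cap X\subseteq P$. Thus $P=P'\ne P_0$, and all Pareto optima have at least $s$ ones. Finally,

$$\rho_1\ge r_0\ge\frac1{180\,q\,B^{q+1}},\qquad B\le24s^{1/(2q+1)}.\qquad\square$$

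**Proof of Theorem 7.** We use the following standard consequence of the Exponential Time Hypothesis, the sparsification lemma [13] and the PCP theorem of quasi-linear size [5]. There are constants $\delta\in(0,1)$ and $d\in\mathbf N$ with this property. Among 3-CNF formulae with $M$ variables, each occurring in at most $d$ clauses, no algorithm with running time $2^{O(M^{1-\sigma'})}$, $\sigma'>0$, distinguishes

- satisfiable formulae, from
- formulae in which every assignment violates at least $\delta M$ clauses.

Adding unused variables and decreasing $\delta$, we may assume $M=t^2$ with $t\ge2$. In the spirit of birthday repetition [1], split the variables into $t$ groups of size $t$. A clause shares a group with fewer than $3dt$ other clauses. So the clauses can be coloured with $3dt$ colours in such a way that clauses of one colour meet pairwise disjoint sets of groups.

Introduce a Boolean variable $x_{ga}$ for every group $g$ and every assignment $a$ of its variables. Fix a rational constant $0<\theta\le\delta/(20d)$. Maximize $|x|$ subject to

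$$|x|\le t-1, \tag{11}$$

$$\frac{|Y|}t|x|-\sum_{g\in Y}\sum_ax_{ga}\le\theta\quad\text{for every set }Y\text{ of groups}, \tag{12}$$

$$\frac{|Z|}t|x|-\sum_{\kappa\in Z}\ \sum_{(g,a)\text{ satisfies }\kappa}x_{ga}\le\theta\quad\text{for every set }Z\text{ of clauses of one colour}. \tag{13}$$

In (13) we have $|Z|\le t$, and each pair $(g,a)$ satisfies at most one clause of $Z$. Hence the problem is normalized. Its length is $I=2^{O(t)}$.

Suppose that $1\le|x|\le t-1$, and let $Y$ consist of the groups with no chosen assignment. The left-hand side of (12) is then at least $|x|(t-|x|)/t\ge1/2>\theta$. Thus $0$ is the only feasible vector. It is optimal, and $\alpha(0)=\theta$.

If the formula is satisfiable, the vector encoding a satisfying assignment obeys (12) and (13), and violates (11) by $1$. By (2), $\rho(0)\le1/(t+1)$.

Now suppose that every assignment violates at least $\delta M$ clauses. We claim that $\rho(0)\ge\theta$. Otherwise some $x\ne0$ has $-\alpha(x)<\theta$. Then $|x|<(1+2\theta)t$, and all left-hand sides in (12) and (13) are less than $3\theta|x|$.

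By (12), fewer than $3\theta t$ groups have no chosen assignment. Consequently fewer than $5\theta t$ groups have more than one. Together these exceptional groups meet fewer than $8\theta dM$ clauses.

Extend the assignments of the remaining groups arbitrarily. At least $(\delta-8\theta d)M\ge12\theta dM$ violated clauses avoid the exceptional groups. Among them is a set $Z$ of one colour with $|Z|\ge4\theta t$. For this $Z$ the left-hand side of (13) is at least $4\theta|x|$, a contradiction.

For large $t$, an approximation of $\rho(0)$ with error $\varepsilon=\theta/3$ therefore distinguishes the two kinds of formulae. Since

$$I^{O((\log I)^{1-\sigma})}=2^{O(M^{1-\sigma/2})},$$

the theorem follows. $\square$
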